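# A Short Proof of the Optimal Power Law for Channel Upgrading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a channel with $q\ge2$ inputs and finitely many outputs, and fix an input distribution. Ordentlich and Tal showed how to construct efficiently an upgraded channel with at most $L$ outputs, whose mutual information exceeds that of $W$ by at most $128(q-1)\lfloor L^{1/(q-1)}\rfloor^{-2}$. We give a short proof of this guarantee for every $L\ge q$, a restriction that cannot be dropped. Our construction rescales each likelihood vector and rounds its entries, without bias, to perfect squares. It needs neither a reduction to binary inputs nor a greedy search. The factor $128(q-1)$ improves to $16q$, the running time is polynomial in $q$, and one upgraded channel serves all input distributions. An appendix applies the same variance estimate to the original algorithm, which requires $L\ge2^{q-1}$.

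## I. Introduction

The synthetic channels of a polar code [1] have output alphabets that grow exponentially with the code length. Tal and Vardy [2] made code construction tractable by replacing each such channel with approximations that have few outputs. A degraded approximation can certify that a synthetic channel is reliable. An upgraded approximation can certify that it is noisy, as is needed in wiretap coding and lossy compression.

The cost of an upgrade is the mutual information it adds. For a fixed number $q$ of inputs and at most $L$ outputs, Pereg and Tal [3] achieved cost $O(L^{-1/(q-1)})$. Kartowsky and Tal [4] proved that the worst-case cost is $\Omega(L^{-2/(q-1)})$, and matched this for $q=2$ with the 'greedy-split' algorithm. Ordentlich and Tal [5, Theorem 2] matched it for every $q$.

The proof in [5], the only one we know for general $q$, has two layers. A one-hot encoding, adapted from [6], reduces the problem to $q-1$ binary problems whose solutions are then joined. Each binary problem is solved by greedy-split, whose steps are bounded through entropy estimates and a sphere-packing argument. More recently, Zhao and Li [7] treated symmetric binary-input channels with uniform input, by randomly rounding the crossover probability to a fixed angular grid. Theirs is the construction closest to ours.

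Our contribution is a direct proof for all $q$, in which neither layer appears. We round *unnormalized* likelihood vectors. Their entries need not sum to one, so each entry can be treated separately. The only estimate required is that unbiased rounding of a number $t$ to the adjacent perfect squares has variance at most $t$.

The individual ingredients have precedents. That a mean-preserving split is an upgrade goes back to Blackwell [8], and it underlies [2], [4], [5], [7]. Unbiased rounding of vectors is used in dual quantization [9] and, after rescaling, in gradient compression [10]. The largest coordinate of a posterior is singled out in [3], [4]. The square-root scale appears in the packing argument of [4] and among the companders of [11], where a normalized loss is also bounded by an unnormalized, entrywise one. Bounding mutual information by a $\chi^2$ divergence is standard, and is done for binary inputs in [5]. Our proofs invoke no result from these papers.

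Section II states the problem, and Section III expresses the cost as a conditional mutual information. Section IV gives the algorithm and the main theorem, which is proved in Section V. The Appendix, which that proof does not use, establishes the guarantee for the particular distribution constructed in [5].

## II. Setting

Let $W:\mathcal X\to\mathcal Y$ be a channel, where $\mathcal X=\{1,\dots,q\}$, $q\ge2$, and $\mathcal Y$ is finite. We discard any $y$ for which $W(y|x)=0$ for all $x$. A channel $Q:\mathcal X\to\mathcal Z$ is *upgraded* with respect to $W$ if some channel $\Phi:\mathcal Z\to\mathcal Y$ satisfies

$$W(y|x)=\sum_{z}Q(z|x)\Phi(y|z)\qquad\text{for all }x,y. \tag{1}$$

Given an integer $L$, we seek such a $Q$ with $|\mathcal Z|\le L$. We assume $L\ge q$. This is necessary in general: (1) forces the matrix $W$ to have rank at most $L$, and the noiseless channel has rank $q$. Put

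$$\Lambda=\lfloor L^{1/(q-1)}\rfloor .$$

Logarithms are natural. Running times count arithmetic operations, comparisons and memory accesses at unit cost.

## III. Markov Chain Representation

An input distribution $P_X$ and channels $Q,\Phi$ satisfying (1) define the probability distribution

$$P^*(x,z,y)=P_X(x)Q(z|x)\Phi(y|z). \tag{2}$$

Under $P^*$, the variables $X-Z-Y$ form a Markov chain, and $(X,Y)$ has the given distribution $P_X(x)W(y|x)$. By the Markov property, the cost of the upgrade is

$$I(X;Z)-I(X;Y)=I(X;Z|Y). \tag{3}$$

The guarantee of [5, Theorem 2] is a distribution of this kind with cost at most $128(q-1)\Lambda^{-2}$, computed along with its marginal $P^*_{X,Z}$ in $O\big(q|\mathcal Y|(\log|\mathcal Y|+q2^{q-1})\big)$ operations.

## IV. The Algorithm

Two cases are trivial. If $L\ge|\mathcal Y|$, take $Z=Y$. Otherwise, if $\Lambda\le2$, take $Z=X$. In all other cases set

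$$m=\lfloor(\Lambda-1)/2\rfloor\ge1,\qquad\text{so that}\qquad 2m+1\le\Lambda\le4m, \tag{4}$$

and perform three steps.

1. **Rescale.** For each $y$, write
$$W(y|x)=c_y\,t_x(y),\qquad c_y=\frac1{m^2}\max_{x'} W(y|x').$$
The largest entry of the vector $t(y)$ is then $m^2$.

2. **Round.** Fix $y$, and let $U$ be uniform on $[0,1)$. For each $x$, put $k_x=\lfloor\sqrt{t_x(y)}\rfloor$ and
$$R_x=\begin{cases}(k_x+1)^2&\text{if }\ U<\dfrac{t_x(y)-k_x^2}{2k_x+1},\\[2mm] k_x^2&\text{otherwise.}\end{cases} \tag{5}$$
Thus $\mathbb E R_x=t_x(y)$. Let $\mu_y$ be the distribution of the vector $(R_1,\dots,R_q)$.

3. **Collect.** Let $s(z)=\sum_y c_y\mu_y(z)$ and $\mathcal Z=\{z:s(z)>0\}$. For $z=(z_1,\dots,z_q)\in\mathcal Z$, output
$$Q(z|x)=z_x\,s(z),\qquad \Phi(y|z)=\frac{c_y\mu_y(z)}{s(z)}. \tag{6}$$

The algorithm is deterministic, since it computes $\mu_y$ and never samples $U$. It does not use $P_X$.

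**Theorem 1.** *Let $W$ have $q\ge2$ inputs and a finite output alphabet $\mathcal Y$, and let $L\ge q$. The algorithm returns channels $Q,\Phi$ satisfying (1), with $|\mathcal Z|\le L$. For every $P_X$, the Markov chain (2) satisfies*

$$I(X;Z)-I(X;Y)\le 16q\,\Lambda^{-2}\le 32(q-1)\big\lfloor L^{1/(q-1)}\big\rfloor^{-2}.$$

*The nonzero entries of $Q$, $\Phi$, $P^*$ and $P^*_{X,Z}$ can be computed in $O\big(q|\mathcal Y|(\log|\mathcal Y|+q)\big)$ operations.*

## V. Proof of Theorem 1

### A. Informal Explanation

Rounding writes each rescaled likelihood vector as an average of nearby grid vectors. For example, with $q=m=3$,

$$(9,2,7)=\tfrac13(9,4,9)+\tfrac4{15}(9,1,9)+\tfrac25(9,1,4).$$

This splits one output letter into three, which is an upgrade. Letters that carry the same grid vector have proportional likelihoods, so merging them loses nothing. One coordinate always equals $m^2$, which leaves order $m^{q-1}$ grid vectors for fixed $q$. Squares near $t$ are spaced about $2\sqrt t$ apart. This spacing makes each coordinate cost at most $m^{-2}$, however small its likelihood.

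### B. Formal Proof

Until the final proof, we exclude the two trivial cases.

**Claim 2.** *The functions $Q$ and $\Phi$ in (6) are channels satisfying (1), and $|\mathcal Z|\le L$.*

*Proof.* By the definition of $s$, $\Phi$ is a channel. Since the rounding is unbiased,

$$\sum_z Q(z|x)\Phi(y|z)=c_y\sum_z\mu_y(z)z_x=c_yt_x(y)=W(y|x).$$

Summing over $y$ shows that $Q$ is a channel too.

The rounding (5) fixes $m^2$ and takes no entry above it. So each $z\in\mathcal Z$ lies in $\{0^2,1^2,\dots,m^2\}^q$ and has an entry equal to $m^2$. By the binomial theorem and (4),

$$|\mathcal Z|\le(m+1)^q-m^q=\sum_{j=0}^{q-1}(m+1)^jm^{q-1-j}\le(2m+1)^{q-1}\le L.\qquad\blacksquare$$

**Claim 3.** *If $T$ takes values in $\{a^2,b^2\}$ and has mean $t$, then $\operatorname{Var}T\le(b-a)^2t$. In particular, $\operatorname{Var}R_x\le t_x(y)$.*

*Proof.* Taking expectations in $(T-a^2)(T-b^2)=0$ gives $\mathbb ET^2=(a^2+b^2)t-a^2b^2$. Hence $\operatorname{Var}T=(b-a)^2t-(t-ab)^2$. $\blacksquare$

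**Lemma 4.** *For every $P_X$, we have $I(X;Z|Y)\le q/m^2$.*

*Proof.* All sums over $(x,y)$ below are over pairs of positive probability. For these pairs, (2) and (6) give

$$P^*(z|x,y)=\mu_y(z)\,\frac{z_x}{t_x(y)} .$$

Therefore

$$
\begin{aligned}
I(X;Z|Y)&\overset{(a)}\le\mathbb E\log\frac{P^*(Z|X,Y)}{\mu_Y(Z)}
\overset{(b)}\le\mathbb E\left[\frac{Z_X}{t_X(Y)}-1\right]\\
&=\sum_{x,y}P_X(x)W(y|x)\,\frac{\sum_z\mu_y(z)z_x^2-t_x(y)^2}{t_x(y)^2}\\
&\overset{(c)}\le\sum_{x,y}P_X(x)\frac{W(y|x)}{t_x(y)}
\le\sum_y c_y\overset{(d)}\le\frac q{m^2}.
\end{aligned}
$$

The two sides of (a) differ by $\sum_yP_Y(y)D(P^*_{Z|Y=y}\|\mu_y)\ge0$. Step (b) is $\log u\le u-1$, step (c) is Claim 3, and step (d) uses $\max_xW(y|x)\le\sum_xW(y|x)$. $\blacksquare$

*Proof of Theorem 1.* The choice $Z=Y$ has zero cost. The choice $Z=X$ has $q\le L$ outputs and cost at most $\log q$, which is below $16q\Lambda^{-2}$ when $\Lambda\le2$. Both meet the time bound. In the remaining case, Claim 2, Lemma 4, (3) and $m\ge\Lambda/4$ give everything except the running time.

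Since $m\le L<|\mathcal Y|$, binary search finds $\Lambda$ in $O(q\log|\mathcal Y|)$ operations, and each $k_x$ in $O(\log|\mathcal Y|)$. For a given $y$, at least one of the $q$ thresholds in (5) is zero. The thresholds thus cut $[0,1)$ into at most $q$ intervals, and $R$ is constant on each. We can therefore list $\mu_y$ in $O(q^2)$ operations.

This produces at most $q|\mathcal Y|$ vectors, each described by $q$ digits from $\{0,\dots,m\}$. A radix sort groups equal vectors in $O(q^2|\mathcal Y|)$ operations. Within the same bound we obtain $s$, the nonzero entries of (6) and (2), and $P^*_{X,Z}(x,z)=P_X(x)Q(z|x)$. $\blacksquare$

**Remark 5.** Sharing one $U$ among the coordinates matters only for the running time. It amounts to interpolation in the Freudenthal triangulation of a box [12].

## Appendix: The One-Hot Algorithm

Theorem 2 of [5] is phrased for one particular distribution. We prove that statement as well, with Claim 3 replacing the sphere-packing argument.

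### A. Greedy-Split for Binary Inputs

Let $h$ be the binary entropy function. Consider output letters with posteriors $r_1\le\dots\le r_n$ and probabilities $v_1,\dots,v_n$. *Splitting* a letter $j$, where $1<j<n$, moves its mass to its two neighbors so as to preserve the mean posterior. This lowers $\sum_l v_lh(r_l)$ by the *cost* $v_j[h(r_j)-\mathbb Eh(T)]$, where $T\in\{r_{j-1},r_{j+1}\}$ has mean $r_j$. Greedy-split performs a cheapest split until at most $\Lambda$ letters remain. It keeps both extreme letters, and so requires $\Lambda\ge2$.

**Lemma 6.** *For $\Lambda\ge2$, the total cost of greedy-split is at most $6\pi^2\Lambda^{-2}$.*

*Proof.* Place letter $j$ at the point $(\sqrt{r_j},\sqrt{1-r_j})$ of the unit quarter circle. Let $d_j$ be the Euclidean distance between letters $j-1$ and $j+1$. The corresponding arcs cover the quarter circle at most twice, so $\sum_jd_j\le\pi$.

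If $r_j\in\{0,1\}$, splitting $j$ costs nothing. Otherwise, use $\log u\le u-1$ and apply Claim 3 to $T$ and to $1-T$:

$$h(r_j)-\mathbb Eh(T)=\mathbb E\Big[T\log\frac T{r_j}+(1-T)\log\frac{1-T}{1-r_j}\Big]\le\frac{\operatorname{Var}T}{r_j}+\frac{\operatorname{Var}T}{1-r_j}\le d_j^2 .$$

There are $k=n-2$ interior letters. By the AM–GM inequality, the cheapest split costs at most

$$\min_jv_jd_j^2\le\Big(\prod_jv_j\Big)^{1/k}\Big(\prod_jd_j\Big)^{2/k}\le\frac{\pi^2}{k^3}.$$

Finally, $\sum_{k\ge\Lambda-1}k^{-3}\le(\Lambda-1)^{-3}+\tfrac12(\Lambda-1)^{-2}\le6\Lambda^{-2}$. $\blacksquare$

### B. General Inputs

Assume, as in [5], that $P_X$ has full support. For each $i<q$, run greedy-split on the letters $y$, with probabilities and posteriors

$$w_i(y)=\mathbb P(Y=y\mid X\ge i),\qquad p_i(y)=\mathbb P(X=i\mid Y=y,\,X\ge i).$$

If $w_i(y)=0$, choose $p_i(y)\in[0,1]$ arbitrarily. Let $\beta_i(\cdot|y)$ be the distribution of the surviving letter reached from $y$ by following the splits.

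The distribution $P^*$ of [5, eq. (11)] is generated as follows.

1. Draw $Y\sim P_Y$.
2. Draw $Z_i\sim\beta_i(\cdot|Y)$ independently for $i<q$, and set $Z=(Z_1,\dots,Z_{q-1})$.
3. Draw independent bits $B_i\sim\operatorname{Ber}(p_i(Z_i))$. Let $X$ be the first $i$ with $B_i=1$, or $q$ if there is none.

This description, and the chain-rule step below, follow the informal explanation in [5, Section V-A].

**Theorem 7.** *Let $L\ge2^{q-1}$. Under this distribution, $Z$ takes at most $L$ values, $X-Z-Y$ is a Markov chain, $(X,Y)$ has the given distribution, and*

$$I(X;Z)-I(X;Y)\le6\pi^2(q-1)\Lambda^{-2}<128(q-1)\Lambda^{-2}.$$

*The nonzero entries of $P^*$ and $P^*_{X,Z}$ can be computed in $O\big(q|\mathcal Y|(\log|\mathcal Y|+2^{q-1})\big)$ operations.*

*Proof.* The Markov property and the bound $|\mathcal Z|\le\Lambda^{q-1}\le L$ hold by construction. Splits preserve means, so given $Y=y$ the bits are independent with $B_i\sim\operatorname{Ber}(p_i(y))$. Hence $X$ has the required conditional distribution.

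The bits are also independent given $Z$. Reading them in order until $X$ is determined, we get from the chain rule

$$H(X|Y)-H(X|Z)=\sum_{i<q}\mathbb P(X\ge i)\;\mathbb E\big[h(p_i(Y))-h(p_i(Z_i))\,\big|\,X\ge i\big].$$

The event $\{X\ge i\}$ depends only on $B_1,\dots,B_{i-1}$, so it is independent of $Z_i$ given $Y$. Conditioned on this event, $(Y,Z_i)$ therefore has distribution $w_i(y)\beta_i(z_i|y)$. The $i$th expectation is thus the total cost of the $i$th run, and Lemma 6 gives the bound.

Tail sums give all $w_i$ and $p_i$ in $O(q|\mathcal Y|)$ operations. A split changes the costs of only its two neighbors, so each run takes $O(|\mathcal Y|\log|\mathcal Y|)$ operations with a sorted linked list and a heap. Mass never crosses a surviving letter. Each $\beta_i(\cdot|y)$ therefore has at most two atoms, and replaying the splits in reverse computes $\beta_i$ in $O(|\mathcal Y|)$ operations. Each $y$ then contributes at most $2^{q-1}$ vectors $z$, and for each of them the $q$ values $P^*(x,z,y)$ take $O(q)$ operations. A radix sort on $z$ yields $P^*_{X,Z}$ within the stated bound. $\blacksquare$
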